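# THE APPROXIMATION THRESHOLD OF BIN PACKING WITH A COLOR CONSTRAINT AND FIXED CAPACITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider packing items, each carrying a set of colors, into the fewest bins so that no bin receives more than $b$ colors. Kochetov and Kondakov proved that this problem is hard to approximate within $(1-\varepsilon)\ln b$. We show that the right order is linear. For every sufficiently large fixed $b$, no polynomial time algorithm has ratio below $b\ln 2-O(\sqrt b\,\ln^{3/2}b)$ unless NP = ZPP, while the greedy algorithm has ratio at most $b\ln 2+1$. Under the weaker assumption P ≠ NP we exclude ratio $b^c$, for an absolute constant $c>0$ and every sufficiently large fixed $b$. We also prove, unconditionally, that the worst ratio between the optimum and the column generation bound is $(\ln 2+o(1))b$.

**Keywords:** Bin Packing, Color Constraint, Inapproximability, Integrality Gap, Column Generation.

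**MSC:** 68Q17, 68W25, 90C27.

## 1. INTRODUCTION

In ordinary bin packing, the load of a bin is the sum of the sizes of its items. In the bin packing problem with a color constraint (BPC), an item is a set of colors and the load of a bin is the size of the union of its items. The load may not exceed a capacity $b$, and the number of bins is to be minimized.

The problem is a special case of the co-printing problem [10]. It also models the placement of virtual machines that share memory pages [14], and it has been studied under the name pagination [6].

Kochetov and Kondakov [7] proved that the BPC problem with $b+1$ colors in total is equivalent to the Minimum Hitting Set problem. They deduced that ratio $(1-\varepsilon)\ln b$ is impossible unless P = NP. Stronger conditional bounds are known for related biclique [8] and graph partitioning [2] problems. In all these reductions the size parameter grows with the input, so they give no bound for a fixed capacity. The closest results for a fixed parameter are logarithmic. Trevisan [15], building on Feige [4], obtained hardness $\ln s-O(\ln\ln s)$ for covering by sets of size $s$. Sandeep [13] obtained hardness $\Omega(\log d)$ for $d$-dimensional vector bin packing.

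In this paper we raise the bound of [7] from $\ln b$ to $(\ln 2-o(1))b$, assuming NP ≠ ZPP. The bound holds for each sufficiently large fixed $b$, and for fixed $b$ its leading constant is optimal. A bin can hold about $2^b$ pairwise incomparable items, so we aim to encode a hard covering instance with sets of nearly this size using only $b$ colors per set. Random sparsification, as used in [15], gives sets of the right size but no such encoding. Our main tool is a gluing operation that plays the role of sparsification and spends only two colors each time the degree doubles.

Section 2 fixes the notation, and Section 3 states the results. Section 4 constructs a hard hypergraph, and Section 5 studies its Cartesian power. Section 6 analyzes gluing. Section 7 builds the packing instances and completes the proofs. Section 8 lists open questions.

## 2. MATHEMATICAL MODEL

We use the following notation:

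$I$ is the set of items and $m$ is the number of colors;

$K_i$ is the color set of item $i$, with $|K_i|\le b$;

$\mathcal P$ is the set of patterns, that is, of sets $p\subseteq I$ with $|\bigcup_{i\in p}K_i|\le b$;

$[r]=\{1,\dots,r\}$ and $\Delta=\sqrt b\,\ln^{3/2}b$.

The BPC problem is the integer program

$$\mathrm{OPT}=\min\Big\{\sum_{p\in\mathcal P}y_p\ :\ \sum_{p\ni i}y_p\ge1,\ i\in I,\quad y_p\in\{0,1\}\Big\}.\tag{1}$$

Let LP be the value of its linear relaxation. This is the lower bound computed by column generation.

Hypergraphs may have repeated edges. A $g$-uniform hypergraph is *rainbow* if some map $\chi$ from its vertices to $\mathbb Z_g$ is bijective on every edge.

We reduce from the following problem. By Feige, Halldórsson, Kortsarz and Srinivasan [5], there is $\delta>0$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from *far* ones. Here a 5-regular graph is far if every 3-coloring leaves at least a $\delta$ fraction of its edges monochromatic. We may assume $\delta\le1/5$, so that the complete graph on six vertices is far.

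We use the Hoeffding, Azuma and bounded differences inequalities in their standard forms [9].

## 3. APPROXIMABILITY RESULTS

The capacity is fixed throughout, and the degree of a polynomial running time may depend on it.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every sufficiently large fixed $b$, a randomized polynomial time algorithm maps a 5-regular graph $G$ to a BPC instance of capacity $b$ and a number $W>0$ such that:*

1. *$\mathrm{LP}\le W$ always;*
2. *if $G$ is 3-colorable, then $\mathrm{OPT}\le W$ always;*
3. *if $G$ is far, then $\mathrm{OPT}\ge(b\ln2-C\Delta)W$ with probability at least $1/2$.*

The proof occupies Sections 4–7. We first derive two consequences. The upper bounds in them are classical.

**Corollary 2.** *For fixed $b$, the BPC problem has a polynomial time $(b\ln2+1)$-approximation algorithm. For sufficiently large fixed $b$, it has no polynomial time algorithm with ratio less than $b\ln2-C\Delta$ unless NP = ZPP.*

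*Proof.* Repeatedly discard an item whose color set is contained in that of another remaining item. Discarded items can be reinserted at no cost. By Sperner's theorem, any $b$ colors now contain at most $\binom b{\lfloor b/2\rfloor}\le2^b$ items. List the $O(m^b)$ sets of at most $b$ colors and run the greedy covering algorithm. By [3], it uses at most $(1+\ln 2^b)\,\mathrm{LP}$ bins.

Given an algorithm with ratio less than $b\ln2-C\Delta$, run it on the instance of Theorem 1. Accept if it uses fewer than $(b\ln2-C\Delta)W$ bins. A 3-colorable graph is always accepted, and a far graph is rejected with probability at least $1/2$. Hence NP ⊆ coRP, which implies NP = ZPP. □

The authors of [7] ask about instances with a large gap between the optimum and the column generation bound. The next statement determines the worst ratio asymptotically.

**Corollary 3.** *For sufficiently large $b$, the supremum of $\mathrm{OPT}/\mathrm{LP}$ over instances of capacity $b$ lies between $b\ln2-C\Delta$ and $b\ln2+1$.*

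*Proof.* The upper bound was shown above. For the lower bound, apply Theorem 1 to the complete graph on six vertices. □

Part of our construction is deterministic. It improves the bound of [7] under the assumption used there.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $b$, the BPC problem is NP-hard to approximate within $b^c$.*

## 4. THE INITIAL HYPERGRAPH

This section adapts Feige's reduction [4]. The use of the symmetries of 3-colorings to obtain a partition into covers comes from [5].

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Fix a sufficiently large $\gamma$, and put $t=\lceil C_0\ln\gamma\rceil$ and $g=6^t$. From $G$ one can construct in polynomial time a regular $g$-uniform hypergraph $H$ that is rainbow if $G$ is 3-colorable. If $G$ is far, then every $p:V(H)\to[0,1]$ of mean at most $\gamma/g$ satisfies*

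$$\mathbb E_{e}\prod_{u\in e}(1-p(u))\ge\gamma^{-2}\exp(-\gamma),\tag{2}$$

*where $e$ is a uniformly random edge of $H$.*

*Proof.* Let $v$ range over $t$-tuples of edges of $G$, and $r$ over $t$-tuples of vertices. Write $v\sim r$ if each $r_i$ is an endpoint of $v_i$. An *answer* $\sigma$ for $v$ assigns two distinct elements of $[3]$ to the endpoints of $v_i$, separately for each $i$. There are $g$ answers. For $v\sim r$, an answer has a restriction $\sigma|_r\in[3]^t$.

The vertices of $H$ are the pairs $(v,\sigma)$. For every $r$ and every choice of neighbors $v_a\sim r$, $a\in[3]^t$, include the edge

$$\{(v_a,\sigma):a\in[3]^t,\ \sigma|_r=a\}.\tag{3}$$

It has $3^t2^t=g$ vertices. Each $r$ has $5^t$ neighbors and each $v$ has $2^t$, so $H$ is regular.

Fix a proper 3-coloring of $G$, if one exists. Each answer arises from it by a unique tuple $\pi$ of $t$ permutations of $[3]$. Every edge (3) contains exactly one vertex for each of the $g$ tuples $\pi$. Thus $H$ is rainbow.

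Now let $G$ be far. Consider the game in which a uniform pair $v\sim r$ is drawn, one player sees $v$ and returns $\sigma$, and the other sees $r$ and returns $a$. They win if $\sigma|_r=a$. For $t=1$ the value is at most $1-\delta/2$. By Raz's parallel repetition theorem [12], the value for general $t$ is at most $2^{-c_0t}$, where $c_0>0$ depends only on $\delta$. Put $R=2^{c_0t/4}$, and choose $C_0$ so that $R\ge2\gamma(\gamma+1)^2$.

Put $m_v=\sum_\sigma p(v,\sigma)$, so that $\mathbb E\,m_v\le\gamma$, and define

$$q(r,a)=\mathbb E_{v\sim r}\min\Big\{1,\sum_{\sigma|_r=a}p(v,\sigma)\Big\}.$$

The $v_a$ in a random edge are independent given $r$. Hence the left side of (2) is at least $\mathbb E_r\prod_a(1-q(r,a))$.

Let $q'(r,a)$ be the contribution to $q(r,a)$ of those $v$ with $m_v\le R$. On such $v$, let the first player return $\sigma$ with probability at least $p(v,\sigma)/R$. Let the second player simulate the first on a random neighbor of $r$ and return the restriction. This strategy shows that $R^{-2}\,\mathbb E_r\sum_aq'(r,a)^2\le R^{-4}$. The remaining $v$ have probability at most $\gamma/R$, so

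$$\mathbb E_r\max_aq(r,a)\le(1+\gamma)/R.$$

By Markov's inequality, $\max_aq(r,a)>1/\gamma$ has probability at most $1/(2\gamma+2)$. Since $\mathbb E_r\sum_aq(r,a)\le\gamma$, the event $\sum_aq(r,a)\le\gamma+1$ has probability at least $1/(\gamma+1)$. So, with probability at least $1/(2\gamma+2)$,

$$\prod_a(1-q(r,a))\ge\exp\Big(-\frac{\gamma+1}{1-1/\gamma}\Big)\ge\exp(-\gamma-4).$$

This gives (2) for large $\gamma$. □

Note that $\gamma<g$, since (2) fails for $p\equiv1$.

## 5. SOUND FAMILIES

A bin may serve only some of the edges at a vertex, so we need covers in which vertices can be used partially.

Fix a set $[B]$ of *directions* and a collection $\mathcal S$ of subsets of $[B]$, called *states*, that contains $\emptyset$ and $[B]$. Put $S=|\mathcal S|$. A *cell* over a set $V$ is a $g$-uniform hypergraph in which every edge has a direction and every vertex has a *label* in $V$. Labels may repeat.

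An assignment $x$ of states to vertices has *cost* $\|x\|=\sum_u|x_u|/B$. It covers an edge of direction $\varphi$ if $\varphi\in x_u$ for some vertex $u$ of that edge. It is a *cover* if it covers all edges.

A *field* $p$ gives, for each label $v\in V$, a probability distribution $p_v$ on $\mathcal S$ with full support. For a cell $X$, put

$$Z_\lambda(X,p)=\sum_{\text{covers }x}e^{-\lambda\|x\|}\prod_up_{\mathrm{label}(u)}(x_u).$$

A *family* is a nonempty list of cells over $V$, all with the same number $k$ of vertices. It is *$(\lambda,\rho)$-sound* if, for a uniformly random cell $X$ of the list,

$$\mathbb E_X\ln Z_\lambda(X,p)\le-\lambda\rho k\quad\text{for every field }p.$$

Let $\tau(X)$ be the minimum cost of a cover. The uniform field has $Z_\lambda(X,p)\ge S^{-k}e^{-\lambda\tau(X)}$. Therefore soundness implies

$$\mathbb E_X\,\tau(X)\ge(\rho-\lambda^{-1}\ln S)\,k.\tag{4}$$

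We first obtain soundness for a small $\lambda$, and we increase $\lambda$ in the next section.

A *box* is a product $e_1\times\dots\times e_B$ of edges of $H$. We view it as a cell over $V(H)^B$ with $k=g^B$ vertices. Each point is its own label, and the edges of direction $\varphi$ are the lines parallel to the $\varphi$-th axis.

**Lemma 6.** *Let $G$ be far, $B\ge\gamma^3e^\gamma$, and $\lambda_0=1/(8\gamma^2g^6)$. Then the family of all boxes is $(\lambda_0,(\gamma-4)/g)$-sound.*

*Proof.* Fix a field $p$. Draw a random box, and draw the states of its points independently according to $p$. Let $p^\varphi(w)$ be the probability that a state drawn from $p_w$ contains $\varphi$. Let $\mu$ be the mean of $p^\varphi(w)$ over $\varphi$ and $w$. Since $H$ is regular, a random point of a random box is uniform in $V(H)^B$.

Suppose first that $\mu\ge(\gamma-3)/g$. Every random variable $Y\in[0,1]$ satisfies $\ln\mathbb E\,e^{-\lambda_0Y}\le-(\lambda_0-\lambda_0^2/2)\,\mathbb EY$. Dropping the covering condition gives

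$$\mathbb E_X\ln Z_{\lambda_0}(X,p)\le-(\lambda_0-\lambda_0^2/2)\mu k\le-\lambda_0(\gamma-4)k/g.$$

Now suppose that $\mu<(\gamma-3)/g$. We will find many disjoint uncovered edges. Call $\varphi$ *good* if $p^\varphi$ has mean at most $(\gamma-2)/g$. By Markov's inequality, at least $B/\gamma$ directions are good.

A *$\varphi$-segment* is obtained by fixing all coordinates of $V(H)^B$ except the $\varphi$-th, and letting that coordinate run over an edge of $H$. Let $p':V(H)^B\to[0,1]$ have mean at most $(\gamma-1)/g$. For at least a $1/\gamma$ fraction of the choices of the fixed coordinates, the restriction of $p'$ has mean at most $\gamma/g$. By (2), a uniform $\varphi$-segment $e$ therefore satisfies

$$\mathbb E_e\prod_{w\in e}(1-p'(w))\ge1/B.\tag{5}$$

Fix a good $\varphi$. Put $a=1/(2gB)$, and put $f(e)=\prod_{w\in e}(1-p^\varphi(w))>0$ for each $\varphi$-segment $e$. Choose a function $h$ on these segments with maximum mean subject to

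$$0\le h\le f,\qquad\mathbb E[h(e)\mid w\in e]\le a(1-p^\varphi(w))\quad\text{for all }w.\tag{6}$$

We claim that $\mathbb Eh\ge a/g$. Let $Y$ be the set of $w$ whose constraint is tight. If $\mathbf 1_Y(1-p^\varphi)$ has mean at least $1/g$, the claim follows by averaging over $w$. Otherwise $p'=\max\{p^\varphi,\mathbf 1_Y\}$ has mean at most $(\gamma-1)/g$. By maximality, $h=f$ on every segment disjoint from $Y$. Then (5) gives $\mathbb Eh\ge1/B\ge a/g$.

Put $h=0$ in the directions that are not good. In the random box, *mark* each uncovered edge $e$ independently with probability $h(e)/f(e)$. There are $k/g$ edges in each direction, so the expected number of marked edges is at least

$$\frac B\gamma\cdot\frac kg\cdot\frac ag=\frac k{2\gamma g^3}.$$

Take a uniform edge $e$ of direction $\varphi$ in the random box. Condition on its segment, on the states of its points, and on its being marked. For $w\in e$ and $\psi\ne\varphi$, the edge of direction $\psi$ through $w$ is a uniform $\psi$-segment through $w$. The states of its other points are still independent and distributed according to $p$. By (6), it is marked with probability at most $a$. Hence $e$ meets another marked edge with probability at most $gBa=1/2$.

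Let $\nu$ be the maximum number of pairwise disjoint uncovered edges. We have shown that $\mathbb E\nu\ge k/(4\gamma g^3)$. Changing one state changes $\nu$ by at most one. For each box $X$, the bounded differences inequality gives

$$Z_{\lambda_0}(X,p)\le\Pr[\nu=0\mid X]\le\exp\big(-2\,\mathbb E[\nu\mid X]^2/k\big).$$

Taking logarithms and using Jensen's inequality, we get $\mathbb E_X\ln Z_{\lambda_0}(X,p)\le-\lambda_0k$. This suffices because $\gamma<g$. □

## 6. GLUING PROCEDURE

Let $\mathcal F$ be a family over $V$ whose cells have $k$ vertices. Choose an integer $N_1$ and put $N=N_1|\mathcal F|$. A random *glued cell* is built as follows.

1. Form two *layers*. Each is the disjoint union of $N_1$ copies of every cell of $\mathcal F$.
2. Give the cells of each layer the *names* $1,\dots,N$ by a uniformly random bijection. Write $X_{\alpha,\xi}$ for the cell named $\xi$ in layer $\alpha$.
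3. For each $v\in V$, identify the vertices of label $v$ in the first layer with those in the second by a uniformly random bijection. Keep all edges and their directions.
4. Give each resulting vertex the label $(v,\xi,\xi')$, where $\xi$ and $\xi'$ name its cells in the two layers.

All random choices are independent. A glued cell is a cell over $V\times[N]^2$ with $k'=Nk$ vertices.

**Lemma 7.** *Fix $g,B,\mathcal S$ and $\lambda,\varepsilon>0$. A randomized algorithm, running in time polynomial in $|V|$ and the size of $\mathcal F$, outputs a family $\mathcal F'$ of glued cells. If $\mathcal F$ is $(\lambda,\rho)$-sound, then $\mathcal F'$ is $(2\lambda,\rho-\varepsilon)$-sound with probability at least $1-\varepsilon$.*

*Proof.* Choose $\eta>0$ such that $1/\eta$ is an integer, $S\eta\le1/2$, and $9S\eta\le2\lambda\varepsilon$. Take $N_1=C'|V|^2$, where $C'$ is a sufficiently large integer depending on the fixed parameters. In Steps 2 and 3, $p$ is a fixed field on $V\times[N]^2$ with all entries at least $\eta$.

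*Step 1: a bound on permanents.* Brégman's theorem [1] bounds the permanent of a 0–1 matrix with positive row sums $a_i$ by $\prod_i(a_i!)^{1/a_i}$. By Stirling's formula, every 0–1 matrix thus has permanent at most $\prod_i((1+\eta)a_i/e+O_\eta(1))$.

Given a matrix $A$ with entries in $[0,1/\eta]$ and row sums $a_i$, round the entries of $\eta A$ independently to 0 or 1, preserving their means. The expected permanent is $\operatorname{per}(\eta A)$, and the rows are independent. Hence, for a constant $c_\eta$,

$$\operatorname{per}A\le\prod_i\big((1+\eta)a_i/e+c_\eta\big).\tag{7}$$

*Step 2: one label.* Fix the names. Let $v$ be a label that occurs $d>0$ times in each layer, so $d\ge N_1$. Let $i$ and $j$ run over its occurrences in the first and second layers, and let $\xi(i)$ and $\xi'(j)$ be the names of their cells.

Draw the bijection for $v$, and then draw the states of the identified vertices according to $p$. Let $\Phi_v(x,y)$ be the probability that the states seen in the two layers are $x=(x_i)$ and $y=(y_j)$. It is zero unless every state occurs equally often in $x$ and $y$. In that case

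$$\Phi_v(x,y)=\frac1{d!}\prod_{s\in\mathcal S}\operatorname{per}\big(p_{v,\xi(i),\xi'(j)}(s)\big)_{i:\,x_i=s,\ j:\,y_j=s}.$$

For all names $\xi,\xi'\in[N]$ define

$$q_{v,\xi'}(s)=\frac1d\sum_ip_{v,\xi(i),\xi'}(s),\qquad z_\xi(s)=\frac1d\sum_{j:\,y_j=s}\frac{p_{v,\xi,\xi'(j)}(s)}{q_{v,\xi'(j)}(s)}.$$

Each $q_{v,\xi'}$ is a distribution with entries at least $\eta$, and it does not depend on the naming of the second layer. Exchanging the order of summation gives

$$\sum_i\sum_sz_{\xi(i)}(s)=d.\tag{8}$$

Divide column $j$ by $q_{v,\xi'(j)}(y_j)$. The entries then lie in $[0,1/\eta]$, and row $i$ has sum $d\,z_{\xi(i)}(x_i)$. Apply (7) and $d!\ge(d/e)^d$. For $C'\ge ec_\eta/\eta$ we obtain

$$\Phi_v(x,y)\le(1+\eta)^d\prod_jq_{v,\xi'(j)}(y_j)\prod_i\big(z_{\xi(i)}(x_i)+\eta\big).\tag{9}$$

The numbers $z_\xi(s)$ depend on $y$. We replace them by one of few possibilities, using Maurey's sampling argument [11]. For each $s$, the vector $(\eta z_\xi(s))_{\xi\in[N]}$ is a convex combination of zero and the $N$ vectors $(p_{v,\xi,\xi'}(s))_{\xi\in[N]}$, $\xi'\in[N]$. Sample $n_0=\lceil\eta^{-4}\ln(2N)\rceil$ vectors from this combination. By Hoeffding's inequality and a union bound, with positive probability their average is within $\eta^2$ of the target in every coordinate. Divide such an average by $\eta$ and add $2\eta$ to each coordinate. This gives numbers $\tilde z_\xi(s)\in[2\eta,\,1/\eta+2\eta]$ with

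$$z_\xi(s)+\eta\le\tilde z_\xi(s)\le z_\xi(s)+3\eta.$$

Put $r_{v,\xi}(s)=\tilde z_\xi(s)/\sum_{s'}\tilde z_\xi(s')$. Let $\mathcal R_v$ be the set of arrays $(r_{v,\xi})_{\xi\in[N]}$ obtained in this way from all choices of $n_0$ vectors for each $s$. This set depends on $p$ but not on the names or on $y$. It has at most $(N+1)^{Sn_0}$ members, and all their entries are at least $\eta^2/S$.

By (8) and the arithmetic–geometric mean inequality, $\prod_i\sum_s\tilde z_{\xi(i)}(s)\le(1+3S\eta)^d$. So (9) yields, for all $x$ and $y$,

$$\Phi_v(x,y)\le e^{4S\eta d}\prod_jq_{v,\xi'(j)}(y_j)\sum_{r\in\mathcal R_v}\prod_ir_{v,\xi(i)}(x_i).\tag{10}$$

*Step 3: all labels.* For labels that do not occur, take $q$ and $r$ uniform. Put $\mathcal R=\prod_v\mathcal R_v$. A cover of the glued cell $X'$ induces covers $x$ and $y$ of the two layers, and twice its cost equals $\|x\|+\|y\|$. Multiply (10) over $v$, and sum over all pairs of covers with weights $e^{-\lambda\|x\|-\lambda\|y\|}$. This gives

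$$\mathbb E[Z_{2\lambda}(X',p)\mid\text{names}]\le e^{4S\eta k'}\,e^{F}\sum_{r\in\mathcal R}e^{F_r},$$

where

$$F=\sum_{\xi'}\ln Z_\lambda(X_{2,\xi'},q_{\cdot,\xi'}),\qquad F_r=\sum_\xi\ln Z_\lambda(X_{1,\xi},r_{\cdot,\xi}).$$

By Jensen's inequality,

$$\mathbb E\ln Z_{2\lambda}(X',p)\le4S\eta k'+\mathbb EF+\ln|\mathcal R|+\mathbb E\max_rF_r.\tag{11}$$

Each $X_{\alpha,\xi}$ is uniform in $\mathcal F$, and $q$ is independent of the second naming. Soundness therefore gives $\mathbb EF\le-\lambda\rho k'$, and $\mathbb EF_r\le-\lambda\rho k'$ for every $r$.

Assigning $[B]$ to all vertices is a cover. Hence every term of $F_r$ lies in $[-\kappa k,0]$, where $\kappa=\lambda+\ln(S/\eta^2)$. Exchanging two names changes $F_r$ by at most $2\kappa k$. Revealing the naming one name at a time, the Azuma bound gives

$$\mathbb E\exp\big(\theta(F_r-\mathbb EF_r)\big)\le\exp(2\theta^2\kappa^2k^2N)\quad\text{for all }\theta>0.$$

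Summing over $r$ and optimizing $\theta$, we get

$$\mathbb E\max_rF_r\le-\lambda\rho k'+2\kappa k\sqrt{2N\ln|\mathcal R|}.$$

Now $\ln|\mathcal R|=O(|V|\ln^2N)=O(\sqrt N\ln^2N)$. For large $C'$, both $\ln|\mathcal R|$ and the last error term are at most $\eta k'$. Thus (11) becomes

$$\mathbb E\ln Z_{2\lambda}(X',p)\le(-2\lambda\rho+6S\eta)k'.\tag{12}$$

*Step 4: a short list.* Call a field *discrete* if its entries are positive multiples of $\eta$. There are at most $\eta^{-S|V|N^2}$ discrete fields. For each of them, $\ln Z_{2\lambda}(X',p)/k'$ lies in $[-2\lambda-\ln(1/\eta),0]$.

Let $\mathcal F'$ consist of $C''|V|N^2$ independent glued cells, for a large constant $C''$. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ the average over $\mathcal F'$ satisfies (12) for all discrete fields, with an additional error $\eta k'$.

Finally, every field $p$ admits a discrete field $\tilde p\ge(1-S\eta)p$. To find it, round the entries of $(1-S\eta)p$ up to multiples of $\eta$ and add the missing mass to one state. Then $\ln Z_{2\lambda}(X',p)\le\ln Z_{2\lambda}(X',\tilde p)+2S\eta k'$. The total error is at most $9S\eta k'\le2\lambda\varepsilon k'$. □

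## 7. PACKING INSTANCES

A *presentation* of a hypergraph consists of functions $c_j$ on its vertices, indexed by *slots* $j$, and a set $A(e)$ of slots for each edge $e$. We require $e$ to be a whole class of the equivalence relation "$c_j(u)=c_j(u')$ for all $j\in A(e)$". The *tags* of $e$ are the pairs $(j,c_j(u))$ with $j\in A(e)$ and $u\in e$.

Products have short presentations. For even $M$ and $d\ge1$, an *$(M,d)$-code* is a list $P_1,\dots,P_R$ of $M/2$-subsets of $[M]$ with $|P_i\setminus P_{i'}|\ge d$ for $i\ne i'$. The greedy Gilbert–Varshamov choice gives a code with

$$R\ge\frac{2^M}{(M+1)\sum_{i\le2d}\binom Mi}\ge\frac{2^M}{(M+1)^{2d+1}}.\tag{13}$$

For $d=\lfloor M/200\rfloor$ and large $M$, the first bound and the entropy estimate for binomial sums give $R\ge2^{0.9M}$.

In a product of $R$ finite sets, let $c_j(y)$ be the restriction of the point $y$ to the coordinates $\{i:j\notin P_i\}$. A *line* of direction $i$ is obtained by fixing all coordinates except the $i$-th. The functions $c_j$ with $j\in P_i$ are constant on such a line, and each fixed coordinate appears in at least $d$ of them. So we have a presentation of the lines, which we call the *code presentation*.

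**Lemma 8.** *In the code presentation, let $K$ be a set of at most $b$ tags, where $b\ge2$. The lines whose tags all lie in $K$ can be hit by at most $b^s$ points, where $s=\lceil2(M/d)\ln b\rceil$.*

*Proof.* Regard tags as partial assignments to the coordinates. For every two tags of $K$ that conflict, select one coordinate at which they conflict. The set $\Psi$ of selected coordinates has fewer than $b^2$ elements.

Consider a line of direction $i$ whose tags lie in $K$. Since $|\Psi|(1-d/M)^s<1$, random sampling shows that some sequence of $s$ of its tags specifies every coordinate in $\Psi\setminus\{i\}$. Choose such a sequence for each line. There are at most $b^s$ possible sequences.

Suppose that two lines have the same sequence and that a tag of one conflicts with a tag of the other. These tags conflict at a coordinate of $\Psi$ that is the direction of neither line. But the common sequence specifies this coordinate for both lines, a contradiction. Thus the tags of all lines with a given sequence extend to a single point, and that point lies on all these lines. □

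We now define the packing instance. Let $T=(U,E)$ be a $g$-uniform hypergraph with a presentation in $L'$ slots. Let $M$ be a large even integer with $L'+M\le b$. Fix an $(M,\lfloor M/200\rfloor)$-code of size $D\ge2^{0.9M}$. Each point $y\in U^D$ receives two kinds of colors:

- $M$ *position colors*, namely the pairs (slot, value) of $y$ in the code presentation of $U^D$;
- $L'$ *product colors* $(j,c_j(y_1),\dots,c_j(y_D))$, one for each slot $j$ of $T$.

There is an item $(\Lambda,e)$ for every line $\Lambda$ of $U^D$ and every edge $e\in E$. If $\Lambda$ has direction $i$, the *points of the item* are the $g$ points $y\in\Lambda$ with $y_i\in e$. The colors of the item are the tags of $\Lambda$, viewed as position colors, and the product colors of its points in the slots $A(e)$. All points of the item have all these colors.

Put $W=|U|^D/g$ and $Q=\lceil\exp(500\ln^2b)\rceil$. A bin *touches* a line $\Lambda$ if it contains some item $(\Lambda,e)$. In that case it *serves* $e$ on $\Lambda$.

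**Lemma 9.** *The instance has $\mathrm{LP}\le W$. If $T$ is rainbow, it has $\mathrm{OPT}\le W$. Moreover, every feasible bin has the following properties.*

1. *The edges it serves on any one line have at most $b$ tags in total.*
2. *The lines it touches split into at most $bQ$ exceptional lines and at most $QD$ regular lines. For each regular line there are a vertex $u$ and a set $A$ of slots such that every edge $e$ served on that line has $u\in e$ and $A(e)\subseteq A$. Here $|A|$ is at most the number of product colors in the bin.*
3. *If it has fewer than $1.1M$ position colors, it touches at most $D+Q2^{0.8M}$ lines.*

*Proof.* The items having a given point form a pattern. Giving weight $1/g$ to the pattern of each point shows that $\mathrm{LP}\le W$. If $\chi$ is a rainbow map for $T$, then $\sum_i\chi(y_i)$ takes all $g$ values on the points of each item. The points with its least frequent value give a packing into at most $W$ bins.

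On a fixed line, distinct tags of $T$ give distinct product colors. This proves property 1.

By Lemma 8, the touched lines are hit by at most $Q$ points. Assign each touched line to one such point on it. At most $D$ lines are assigned to each point.

Let $\Lambda$ have direction $i$ and be assigned to $y$. Call $\Lambda$ exceptional if some product color of the bin differs from the product color of $y$ in the same slot exactly in coordinate $i$. Each color of the bin makes at most one line through $y$ exceptional. So there are at most $bQ$ exceptional lines.

Suppose that $\Lambda$ is regular, that is, not exceptional. Let $A$ be the set of slots in which the bin contains the product color of $y$. If $(\Lambda,e)$ is in the bin, its product colors agree with those of $y$ outside coordinate $i$. By regularity they also agree in coordinate $i$. Hence $A(e)\subseteq A$, and $y_i\in e$ by the definition of a presentation. This proves property 2 with $u=y_i$.

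Two points that differ in some coordinate share at most $M/2$ position colors. If both had at least $0.8M$ of their position colors in the bin, the bin would have at least $1.1M$ position colors. Under the hypothesis of property 3 there is thus at most one such point, and it lies on $D$ lines. Any other point lies on at most $2^{0.8M}$ touched lines, because these lines use distinct subsets of its position colors in the bin. This proves property 3. □

*Proof of Theorem 1.* All estimates below are for sufficiently large $b$. Put

$$d=\lceil\sqrt{b\ln b}\,\rceil,\qquad\ell=\lceil\ln^3b\rceil,\qquad M=2\lceil100\Delta\rceil.$$

Let $L$ be the largest even integer with $L+2\ell+1+M\le b$. By (13), there is an $(L,d)$-code $P_1,\dots,P_B$ with $2^Le^{-3\Delta}\le B\le2^L$. Put $\gamma=\ln B-3\ln b$. Then

$$B\ge\gamma^3e^\gamma,\qquad\gamma=b\ln2-O(\Delta).$$

Construct $H$ by Lemma 5. Its uniformity is $g=b^{O(1)}$.

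For $A\subseteq[L]$, put $s(A)=\{\varphi\in[B]:P_\varphi\subseteq A\}$. Let $\mathcal S$ consist of the unions of $bQ$ sets of this form, with repetitions allowed. It contains $\emptyset$ and $[B]$, and $\ln S\le b^2Q$.

*The hypergraph.* Start from the family of boxes and apply Lemma 7 successively $\ell$ times, with $\varepsilon=1/(g\ell)$. Let $T=(U,E)$ be the disjoint union of the cells of the last family. Since $b$ is fixed, this takes polynomial time.

Each vertex of $T$ carries a point $w\in V(H)^B$, two names from each gluing, and the number of its cell in the last family. If $\chi$ is a rainbow map for $H$, then $\sum_\varphi\chi(w_\varphi)$ is a rainbow map for $T$. This holds for all outcomes of the random choices.

Suppose that $G$ is far. By Lemmas 6 and 7, with probability at least $1-1/g$ the last family is $(2^\ell\lambda_0,(\gamma-5)/g)$-sound. Since $2^\ell\lambda_0\ge g\ln S$, inequality (4) then shows that

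$$\text{every cover of }T\text{ has cost at least }(\gamma-6)|U|/g.\tag{14}$$

*Its presentation.* We use $L'=L+2\ell+1$ slots. The slots in $[L]$ hold the code presentation of $w$. The other slots hold the $2\ell$ names and the cell number.

Every edge of $T$ belongs to a copy of a box, which entered each gluing through one of the two layers. The cell number and the $\ell$ names in these layers single out exactly the vertices of this copy. This follows by induction, because in a glued cell the vertices with name $\xi$ in layer $\alpha$ are exactly those of $X_{\alpha,\xi}$, and they keep their earlier labels. For an edge $e$ of direction $\varphi$, let $A(e)$ consist of these $\ell+1$ slots and $P_\varphi$. This is a presentation.

Edges having at most $b$ tags in total belong to at most $b^{\ell+1}$ copies of boxes. Applying Lemma 8 in each copy, we can hit all these edges with at most

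$$b^{\ell+1}\,b^{\lceil2(L/d)\ln b\rceil}\le e^{3\Delta}\tag{15}$$

vertices.

*The packing.* Build the instance of Lemma 9 from $T$ and $M$. Statements 1 and 2 of the theorem follow at once. For statement 3, assume (14) and take an optimal packing.

For each line $\Lambda$ we build a cover of $T$. Every bin touching $\Lambda$ contributes as follows.

- If $\Lambda$ is exceptional for the bin, give the state $[B]$ to at most $e^{3\Delta}$ vertices that hit the edges served on $\Lambda$. They exist by property 1 and (15).
- If $\Lambda$ is regular and the bin has fewer than $1.1M$ position colors, give the state $[B]$ to the vertex $u$ of property 2.
- Otherwise, *request* the set $s(A\cap[L])$ at $u$, where $u$ and $A$ come from property 2.

In the last case $|A|\le b-1.1M\le L-M/20$. Therefore

$$|s(A\cap[L])|/B\le2^{-M/20}e^{3\Delta}\le1/(bQ).$$

A vertex that has not yet been given a state receives the union of its requests if there are at most $bQ$ of them, and $[B]$ otherwise. In both cases its state belongs to $\mathcal S$ and costs at most $1/(bQ)$ per request. Every edge is served on $\Lambda$ by some bin, so the result is a cover.

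By Lemma 9, the total cost charged to one bin over all lines is at most

$$bQe^{3\Delta}+\max\Big\{D+Q2^{0.8M},\ \frac{QD}{bQ}\Big\}\le(1+2/b)D.$$

There are $D|U|^{D-1}$ lines. Summing (14) over them gives $(1+2/b)D\cdot\mathrm{OPT}\ge(\gamma-6)DW$. Hence

$$\mathrm{OPT}\ge(\gamma-8)W\ge(b\ln2-C\Delta)W$$

for an absolute constant $C$. □

*Proof of Theorem 4.* Take $\gamma=b^{c_1}$, where $c_1>0$ is a constant small enough that $90^t\le\sqrt b$ in Lemma 5 for all large $b$. We give a presentation of $H$ itself.

Find a proper 6-coloring of $G$ greedily. It assigns to each tuple $r$ a vector $\omega(r)\in[6]^t$, and the neighbors of any $v$ receive distinct vectors. Number the neighbors of each $r$ by $[5^t]$.

The slots are the $90^t$ triples $(\omega,a,\beta)\in[6]^t\times[3]^t\times[5^t]$. Consider a vertex $(v,\sigma)$. If $v$ has no neighbor $r$ with $\omega(r)=\omega$, the slot holds a dummy value. Otherwise it holds that neighbor $r$ and a bit. The bit is 1 exactly when $\sigma|_r=a$ and $v$ is the $\beta$-th neighbor of $r$.

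For the edge (3), let $A(e)$ consist of the slots $(\omega(r),a,\beta)$ in which $\beta$ is not the number of $v_a$. A vertex has value $(r,0)$ in all these slots exactly when it belongs to $e$. So this is a presentation. Edges having at most $b$ tags in total come from at most $b$ tuples $r$. They are therefore hit by at most $b\,5^t6^t\le b^2$ vertices.

Apply Lemma 9 with $T=H$ and with the largest even $M\le b-90^t$. If $G$ is 3-colorable, then $\mathrm{OPT}\le W$.

Let $G$ be far. By (2), every set of vertices hitting all edges of $H$ has more than $\gamma|U|/g$ elements. Since $b<1.1M$, property 3 applies to every bin. A packing gives a hitting set on each line, to which a bin contributes one vertex if the line is regular and at most $b^2$ vertices if it is exceptional. Over all lines, one bin contributes at most $D+Q2^{0.8M}+b^3Q\le2D$ vertices. Hence $\mathrm{OPT}\ge\gamma W/2$.

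This reduction is deterministic, and the theorem follows with $c=c_1/2$. □

## 8. CONCLUSIONS

For fixed capacity $b$, the best polynomial time approximation ratio of the BPC problem is $(\ln2+o(1))b$ as $b\to\infty$, unless NP = ZPP. The worst integrality ratio of formulation (1) has the same asymptotic value without any assumption.

Two questions remain. Under P ≠ NP alone we have proved only the bound $b^c$. Randomness enters the reduction only through Lemma 7, so a deterministic version of that lemma would give the sharp threshold under this assumption. It would also be interesting to know whether the error term $O(\sqrt b\,\ln^{3/2}b)$ can be reduced to $O(\ln b)$.
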